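# The Value of Predictions in Power System Frequency Control: an Exact Worst-Case Bound for Lossless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts of net load are increasingly built into frequency controllers, but it is not known how much they can improve performance. This paper determines the largest factor by which perfect predictions can reduce the cost of frequency control. We consider linearized lossless networks with a controller at every bus, finitely many bus types, and even, convex, superlinear running costs.

The worst-case factor over all such networks is given by an explicit inequality in the plane that involves only the bus types. When the factor is finite, a static monotone function of the local frequency achieves it on all networks at once. No controller without predictions has a better worst case, even if it is centralized, knows the model and measures every load. For quadratic costs the factor has a closed form, and it is at most two for buses of one type. With quadratic control cost and a superquadratic frequency penalty, it is infinite. For sinusoidal power flows the lower bound persists, and the upper bound holds with an explicit correction under conditions on the costs, line angles and frequency differences.

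## I. Introduction

In a grid with many renewable resources, net load rarely stays constant long enough for the frequency to settle. Most frequency controllers are nevertheless analyzed for step changes. These include the neural network controllers of [2], which apply a static monotone function to the local frequency. Cui, Shi, Shi and Zhang [1] add to such a base controller an adaptive term driven by forecast features. They prove local frequency restoration when the net load is a linear combination of the features. A counterpart for voltage control appears in [3].

These results leave two questions open. How much of the cost can predictions remove? And without predictions, does a static, local, monotone law lose anything against controllers with memory, communication and a network model?

Competitive control offers a way to pose both questions, by comparing a causal controller with one that knows the whole future. For a given linear system with quadratic cost, the best ratio is characterized in [4], [5]. The resulting controller is centralized and dynamic in general, although it reduces to the LQR law for scalar systems [5]. Competitive bounds for a class of structured systems with strongly convex costs are given in [6], and the effect of the prediction window in linear-quadratic control is studied in [7]. These results depend on the matrices of the particular system. Pates [8] shows that passivity and reciprocity lead to simple optimal $H_2$ and $H_\infty$ controllers, but the comparison there is among causal controllers. To our knowledge, the exact ratio over all lossless networks has not been determined, even for quadratic costs.

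This paper answers both questions, in the worst case over linearized lossless networks, for general even, convex, superlinear costs. We reduce the optimal competitive ratio to a test on individual bus types. If the test holds, it yields a static monotone local controller. If it fails, it yields a network on which every causal controller exceeds the ratio. Monotonicity, which [1], [2] impose to obtain stability, therefore emerges here from optimality. We then evaluate the test for quadratic and power-law costs and treat sinusoidal power flows.

Proving a pointwise inequality and building a matching instance from two extremal cases follows Roughgarden's analysis of the price of anarchy [9]. The monotone law comes from a theorem on Fitzpatrick functions [10], which Kramkov and Sîrbu [11] use in a related static duality. The lower bound uses information-relaxation duality [12] and resonator synthesis in the manner of Foster [13]. The main new step is to realize an arbitrary failure of the test on a time-invariant swing network with positive susceptances.

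## II. Model and Problem Formulation

### A. Notations

Vectors indexed by buses are bold, and $\mathbf 1$ is the vector of ones. For points $z=(\omega,v)$ and $z'=(\omega',v')$ of the plane, let
$$w(z):=\omega v,\qquad [z,z']:=\omega v'+v\omega' .$$
Then $w(z+z')=w(z)+[z,z']+w(z')$. For a random point $Z$, let $\operatorname{cov}(Z):=\mathrm E\,w(Z-\mathrm EZ)$. All random points take finitely many values. Convolution is $(h*x)(t)=\int_0^th(t-t')x(t')\,dt'$.

### B. Model

Fix a finite set of *bus types*. Type $\tau$ has a damping coefficient $d_\tau\ge0$ and a running cost $\ell_\tau(\omega,u)$.

**Assumption 1.** Each $\ell_\tau:\mathbb R^2\to[0,\infty)$ is convex, even ($\ell_\tau(-z)=\ell_\tau(z)$), zero at the origin, and superlinear ($\ell_\tau(z)/|z|\to\infty$ as $|z|\to\infty$).

A *network* $\mathcal N$ is a connected graph with line susceptances $B_{ij}>0$ and Laplacian $\mathbf L$. Each bus has a type, an inertia $M_i>0$ and a rating $s_i>0$. We write $d_i,\ell_i$ for the data of the type of bus $i$, and $\mathbf M,\mathbf S$ for the diagonal matrices of inertias and ratings. With the control $u_i$ in per unit of the rating, the linearized swing equation is
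$$\dot{\boldsymbol\theta}=\boldsymbol\omega,\qquad \mathbf M\dot{\boldsymbol\omega}=\mathbf p-\mathbf S\mathbf v-\mathbf L\boldsymbol\theta,\qquad v_i:=d_i\omega_i+u_i. \tag{1}$$
All variables are deviations from an operating point, and the system starts at rest. The net injection $\mathbf p$, which we call the load, is any bounded measurable signal. Controls are integrable. A given heterogeneous grid is covered by assigning each bus its own type.

We describe a trajectory by the signals $z_i=(\omega_i,v_i)$, and put
$$c_\tau(\omega,v):=\ell_\tau(\omega,v-d_\tau\omega),\qquad c_\tau^\#(\lambda):=\sup_z\{[\lambda,z]-c_\tau(z)\}.$$
Both functions are finite, convex, even, nonnegative and zero at the origin.

### C. Optimal frequency control

The cost on a horizon $T$ is
$$J=\int_0^T\sum_is_i\,\ell_i(\omega_i,u_i)\,dt=\int_0^T\sum_is_i\,c_i(z_i)\,dt. \tag{2}$$
Unlike [1], we penalize frequency through a running cost instead of the nadir, and we do not impose asymptotic restoration.

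Let $J^{\rm off}$ be the infimum of (2) over all controls when the whole load is known in advance. No forecast-based controller can have a lower cost.

A controller is *causal* if its action on $[0,t]$ depends only on the load on $[0,t]$. It may know $\mathcal N$ and $T$, measure all states and loads, and randomize. Let $\rho(\mathcal N)$ be the infimum of the $\rho\ge1$ such that, for each $T$, some causal controller has expected cost at most $\rho J^{\rm off}$ for every load. The *value of predictions* is
$$\rho^\star:=\sup_{\mathcal N}\rho(\mathcal N).$$

## III. The Value of Predictions in Power Systems

### A. Main result

For $\rho\ge1$ and $\mu>0$, say that condition $\mathsf C(\rho,\mu)$ holds if
$$[\lambda,\mathrm EZ]-c_\tau^\#(\lambda)+\frac{w(\lambda)}{\mu}-\mu\operatorname{cov}(Z)\ \le\ \rho\,\mathrm E\,c_\tau(Z) \tag{3}$$
for every type $\tau$, every $\lambda\in\mathbb R^2$ and every random point $Z$. Define
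$$\bar\rho:=\inf\{\rho\ge1:\ \mathsf C(\rho,\mu)\text{ holds for some }\mu>0\}\in[1,\infty].$$
No network appears in this definition.

**Theorem 1.** *Under Assumption 1, the model (1) has $\rho^\star=\bar\rho$. More precisely:*

*(i) If $\bar\rho<\infty$, there are nondecreasing functions $\Gamma_\tau:\mathbb R\to\mathbb R$, with any jumps filled in and $0\in\Gamma_\tau(0)$, such that the local law*
$$d_i\omega_i+u_i\in\Gamma_i(\omega_i) \tag{4}$$
*gives $J\le\bar\rho J^{\rm off}$ for every network, horizon and load.*

*(ii) If $1\le\rho<\bar\rho$, there are a network, a horizon and finitely many loads such that every causal controller has expected cost above $\rho J^{\rm off}$ for one of these loads.*

**Remark 1.** The monotone quantity in (4) is the total response $d_i\omega_i+u_i$. For $d_i=0$ it is the control itself, as in the base controller of [1]. The optimality of (4) is in the worst case over networks, and the networks in (ii) are large and have widely spread parameters. For quadratic costs with one type, Theorem 2 below gives optimality on every network.

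### B. Intuition on the bound

Two controllers facing the same load differ by an unloaded motion of the network, and such a motion cannot create energy.

**Lemma 1 (Energy balance).** *If $\mathbf z,\mathbf z'$ are trajectories of (1) with the same load, then $\int_0^T\sum_is_i\,w(z_i-z_i')\,dt\le0$.*

*Proof.* Write a tilde for differences. The integrand equals $-\frac{d}{dt}\frac12(\tilde{\boldsymbol\omega}^\top\mathbf M\tilde{\boldsymbol\omega}+\tilde{\boldsymbol\theta}^\top\mathbf L\tilde{\boldsymbol\theta})$, and this energy starts at zero. ∎

Hence a local law has ratio at most $\rho$ if every point $z$ of its graph satisfies
$$c_\tau(z)\le\rho\,c_\tau(z')+\mu\,w(z-z')\qquad\forall z'\in\mathbb R^2, \tag{5}$$
with the same $\mu>0$ for all types. For example, with $d=0$, $\ell=\omega^2+u^2$ and $u=\omega$, the identity
$$2\omega^2+2(\omega-\omega'-u')^2=2(\omega'^2+u'^2)+4(\omega-\omega')(\omega-u')$$
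gives $\rho=2$. Theorem 1 says that this simple argument always gives the exact answer.

## IV. Design of Monotone Controllers

This section proves Theorem 1(i). A set $\Gamma\subset\mathbb R^2$ is monotone if $w(z-z')\ge0$ for all $z,z'\in\Gamma$. We use the following published result.

**Proposition 1** ([10]; see also [11, Thm. A.3]). *If $H:\mathbb R^2\to\mathbb R$ is convex and $H\ge w$, there is a maximal monotone set $\Gamma$ such that $[z,x]-w(z)\le H(x)$ for all $z\in\Gamma$ and $x\in\mathbb R^2$.*

**Lemma 2 (Existence of the law).** *If $\mathsf C(\rho,\mu)$ holds, then each type has a function $\Gamma_\tau$ as in Theorem 1(i) whose graph satisfies (5).*

*Proof.* Drop the index $\tau$ and define
$$H(x):=\inf\Big\{\tfrac1\mu c^\#(\mu y)+\mathrm E\big[\tfrac\rho\mu c(Z)+w(Z)\big]\ :\ y+\mathrm EZ=x\Big\}.$$
Averaging the points $y$ and mixing the laws of $Z$ shows that $H$ is convex. Taking $Z=0$ shows that $H<\infty$. With $\lambda=\mu y$,
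$$\mu\,w(y+\mathrm EZ)=\frac{w(\lambda)}\mu+[\lambda,\mathrm EZ]-\mu\operatorname{cov}(Z)+\mu\,\mathrm Ew(Z),$$
so (3) gives $H\ge w$.

Let $\Gamma$ be given by Proposition 1. For $z\in\Gamma$, take $x=\lambda/\mu+z'$ and $Z=z'$ to obtain
$$[z,\lambda]-c^\#(\lambda)\le\rho\,c(z')+\mu\big(w(z)-[z,z']+w(z')\big).$$
The supremum of the left side over $\lambda$ is $c(z)$, which proves (5).

Setting $z'=0$ gives $0\le c(z)\le\mu\omega v$ on $\Gamma$. By maximality, $0\in\Gamma$. By superlinearity, $v$ is bounded on $\Gamma$ wherever $\omega$ is bounded. A maximal monotone set with this property is the filled-in graph of a nondecreasing function on $\mathbb R$. ∎

Two special cases of (3), namely $Z=0$, and $\lambda=0$ with $Z=\pm z$ equally likely, are
$$w(\lambda)\le\mu\,c_\tau^\#(\lambda),\qquad -\mu\,w(z)\le\rho\,c_\tau(z). \tag{6}$$
For bounded $\rho$, the choices $\lambda=(1,1)$ and $z=(1,-1)$ confine $\mu$ to a compact subset of $(0,\infty)$. Since (3) is a closed condition, a finite $\bar\rho$ is attained.

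Apply Lemma 2 with $\rho=\bar\rho$. The closed loop (1), (4) has a Filippov solution [15]. It exists for all time because $\omega_iv_i\ge0$ bounds the growth of energy. It is unique, and hence causal, by monotonicity and the energy identity in Lemma 1. Multiplying (5) by $s_i$, summing, integrating and applying Lemma 1 gives $J\le\bar\rho J'$ for the cost $J'$ of any other control. This proves Theorem 1(i).

## V. Limits of Controllers Without Predictions

This section proves Theorem 1(ii). We first give a lower bound that holds for all causal controllers, and then build a network on which it exceeds the ratio $\rho$.

### A. A bound for all causal controllers

A *closed motion* $\mathbf e=(\boldsymbol\omega,\mathbf v)$ is a bounded solution of (1) with $\mathbf p=0$, such that $\boldsymbol\omega=0$ and $\mathbf L\boldsymbol\theta=0$ at both $t=0$ and $t=T$. A *reference* $\mathbf z^0$ consists of a Lipschitz $\boldsymbol\omega^0$ with $\boldsymbol\omega^0(0)=0$ and a bounded $\mathbf v^0$. Every reference solves (1) for the load
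$$\mathbf p=\mathbf M\dot{\boldsymbol\omega}^0+\mathbf S\mathbf v^0+\mathbf L\boldsymbol\theta^0 .$$

**Lemma 3 (Dual bound).** *Let $\xi$ be a random scenario from a finite set, with a filtration $\mathcal F_t$ that changes at finitely many times. Let $\mathbf z^0(\xi)$ be an adapted reference, which defines the load. Let $\mathbf e(\xi)$ be a closed motion, and put $\bar{\mathbf e}(t)=\mathbb E_\xi[\mathbf e(t)\mid\mathcal F_t]$. For every $\mu>0$ and every causal controller,*
$$\mathbb E_\xi J\ \ge\ \underline J:=\mathbb E_\xi\int_0^T\sum_is_i\big(\mu[\bar e_i,z_i^0]-c_i^\#(\mu\bar e_i)\big)\,dt,$$
$$\mathbb E_\xi J^{\rm off}\ \le\ \overline J:=\mathbb E_\xi\int_0^T\sum_is_i\,c_i(z_i^0-e_i)\,dt.$$

*Proof.* The second bound holds because $\mathbf z^0-\mathbf e$ is a trajectory with the same load.

For the first, condition on the controller's random choices, so that it is deterministic. Its trajectory $\mathbf z$ is then adapted. Put $\tilde{\mathbf z}=\mathbf z-\mathbf z^0$. By (1),
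$$\frac d{dt}\big(\boldsymbol\omega_e^\top\mathbf M\tilde{\boldsymbol\omega}+\boldsymbol\theta_e^\top\mathbf L\tilde{\boldsymbol\theta}\big)=-\sum_is_i[e_i,\tilde z_i].$$
Since $\mathbf e$ is closed, in every scenario
$$\int_0^T\sum_is_i[e_i,\tilde z_i]\,dt=0. \tag{7}$$
Because $\tilde{\mathbf z}$ is adapted, (7) holds in expectation with $\bar{\mathbf e}$ in place of $\mathbf e$. Now sum and integrate the inequality $c_i(z_i)\ge\mu[\bar e_i,z_i]-c_i^\#(\mu\bar e_i)$. ∎

### B. A violation with balanced energy

**Lemma 4 (Balanced violation).** *Let $1\le\rho<\bar\rho$. There are $\mu>0$, a random index $\iota\in\{1,2\}$, a type $\tau$ and a point $y$ determined by $\iota$, and a random point $Z$, with the following properties. Writing $m=\mathrm E[Z\mid\iota]$,*
$$P:=\mathrm Ew(y)=-\mathrm Ew(Z-m)>0, \tag{8}$$
$$A:=\mathrm E\big\{\mu[y,m+y]-c_\tau^\#(\mu y)\big\}>\rho\,\mathrm Ec_\tau(Z). \tag{9}$$

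*Proof.* For every $\mu$, some triple $(\tau,\lambda,Z)$ violates (3). Call $\Delta=w(\lambda)/\mu^2+\operatorname{cov}(Z)$ its balance. We claim that some $\mu$ has two violations, possibly equal, with $\Delta_1\ge0\ge\Delta_2$.

Suppose not. Let $U_+$ and $U_-$ be the sets of $\mu$ that have a violation with positive and negative balance, respectively. They are open, disjoint, and cover $(0,\infty)$. The choice $\lambda=(1,1)$, $Z=0$ puts all small $\mu$ in $U_+$. The choice $\lambda=0$, $Z=\pm(1,-1)$ puts all large $\mu$ in $U_-$. This contradicts connectedness.

Choose between the two violations at random so that $\mathrm E\Delta=0$, and put $y=\lambda/\mu$. This gives the equality in (8). Averaging the violated inequalities gives
$$A=\mathrm E\{[\lambda,m]-c_\tau^\#(\lambda)\}+2\mu P>\rho\,\mathrm Ec_\tau(Z).$$
Finally, $[\lambda,m]-c_\tau^\#(\lambda)\le c_\tau(m)$. Jensen's inequality and $\rho\ge1$ therefore force $P>0$. ∎

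### C. Delays from resonators

The network will store energy during one unit of time and return it during the next. Call $[k,k+1)$ *slot* $k$, and fix positive integers $R$ and $\nu>Q$.

Let $\sigma$ be the Fejér mean of degree $R$ of the square wave $\operatorname{sgn}\sin x$. Put $\chi_k(t)=\sigma(2\pi\nu t)$ in slot $k$, and $\chi_k=0$ elsewhere. Then $\chi_k$ is Lipschitz and has zero integral. Moreover,
$$|\chi_k|\le1,\qquad \Big|\int_0^t\chi_k\Big|\le\frac1\nu,\qquad \lim_{R\to\infty}\int_k^{k+1}(1-|\chi_k|)=0, \tag{10}$$
and the last integral does not depend on $\nu$.

Let $F$ be the 1-periodic Fejér kernel of degree $Q$, with unit integral over a period. For $\varsigma=\pm1$ define
$$F_{-1}(t)=F(t),\qquad F_{+1}(t)=F(t)\cos\pi t,\qquad h_\varsigma(t)=F_\varsigma(t)\sum_{r=1}^R2\cos(2\pi r\nu t).$$
Expanding the products gives a finite sum
$$h_\varsigma(t)=\sum_\Omega\hat h_\Omega\cos\Omega t,\qquad \hat h_\Omega>0,\quad\Omega>0,\quad e^{\mathrm i\Omega}=-\varsigma. \tag{11}$$
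The total $\sum_\Omega\hat h_\Omega=2RF(0)$ does not depend on $\nu$.

**Lemma 5 (Approximate delay).** *For $k\geq1$, the function $h_\varsigma*(\chi_{k-1}+\varsigma\chi_k)$ vanishes outside slots $k-1$ and $k$, and has magnitude at most $1+O(1/\nu)$. Its $L^1$ distance from $\frac12(\chi_{k-1}-\varsigma\chi_k)$ tends to zero as $\nu\to\infty$ and then $Q\to\infty$.*

*Proof.* By (11), $h_\varsigma(t+1)=-\varsigma h_\varsigma(t)$. Measure time $t\in[0,1)$ from the start of a slot. The convolution equals
$$\int_0^th_\varsigma(t-t')\chi_0(t')\,dt'\ \text{ in slot }k-1,\qquad-\varsigma\int_t^1h_\varsigma(t-t')\chi_0(t')\,dt'\ \text{ in slot }k,$$
and it is zero afterwards.

The product $\sum_r2\cos(2\pi r\nu(t-t'))\,\sigma(2\pi\nu t')$ equals $\sigma(2\pi\nu t)$ plus terms that oscillate in $t'$ at frequency at least $2\pi\nu$. Integration by parts shows that these terms contribute $O(1/\nu)$, uniformly in $t$. Up to this error, the two integrals are
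$$\chi_0(t)\int_0^tF_\varsigma\qquad\text{and}\qquad\chi_0(t)\int_0^{1-t}F_\varsigma .$$
Both integrals of $F_\varsigma$ have magnitude at most 1, and they tend to $1/2$ as $Q\to\infty$ for $0<t<1$. ∎

### D. Construction of the network

Take the data of Lemma 4, integers $N,K\ge2$, and $T=K+1$.

*Step 1: scenarios and main buses.* Consider the rooted tree of depth $K$ in which every internal node has $N$ children. Write $\eta^-$ for the parent of a node $\eta$. The scenario $\xi$ is a uniformly random leaf, and $\xi_k$ is its ancestor at depth $k$. In slot $k$, the information $\mathcal F_t$ is generated by $\xi_k$.

Build a separate finite probability space carrying:

- the index $\iota$;
- independent uniform signs $\epsilon_\eta$, one per node, independent of everything else;
- copies $Z_\eta$ of $Z$, one per non-root node, that are independent given $\iota$.

Each outcome $j$ of positive probability is a *main bus*. Its rating $s_j$ is that probability, its type is $\tau$, and its inertia is $s_j/\nu^2$. Random variables on this space are vectors indexed by the main buses. We write $\langle\mathbf x,\mathbf x'\rangle=\sum_js_jx_jx'_j$.

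For each non-root node, define the $\mathbb R^2$-valued vectors
$$\mathbf a_\eta=\epsilon_{\eta^-}(m-Z_\eta),\qquad \mathbf b_\eta=\epsilon_\eta\,y,$$
with components marked by superscripts $\omega$ and $v$. Independence and (8) give
$$\langle\mathbf a^v_{\eta'},\mathbf a^\omega_\eta\rangle=-P\delta_{\eta\eta'},\qquad\langle\mathbf b^v_{\eta'},\mathbf b^\omega_\eta\rangle=P\delta_{\eta\eta'},\qquad\langle\mathbf a^v_{\eta'},\mathbf b^\omega_\eta\rangle=\langle\mathbf b^v_{\eta'},\mathbf a^\omega_\eta\rangle=0. \tag{12}$$
All these vectors are also orthogonal to $\mathbf 1$.

*Step 2: the target motion.* On the main buses, we aim for
$$\mathbf e^{\rm id}=\sum_{k=1}^K\big(\mathbf a_{\xi_k}\chi_{k-1}+\mathbf b_{\xi_k}\chi_k\big).$$
Let $\boldsymbol\omega$ be its first component, and let $\boldsymbol\theta=\int_0^t\boldsymbol\omega$. Put $\mathbf g_{\eta\varsigma}=-\mathbf a^v_\eta+\varsigma\mathbf b^v_\eta$. For a node $\eta$ at depth $k$, (12) gives
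$$\langle\mathbf g_{\eta\varsigma},\boldsymbol\omega\rangle=\begin{cases}P(\chi_{k-1}+\varsigma\chi_k),&\eta=\xi_k,\\0,&\text{otherwise,}\end{cases}\qquad\quad\langle\mathbf 1,\boldsymbol\omega\rangle=0. \tag{13}$$

*Step 3: auxiliary buses and lines.* Fix $G$ larger than the magnitude of every entry of every $\mathbf g_{\eta\varsigma}$. For each non-root $\eta$, each $\varsigma$, each frequency $\Omega$ of $h_\varsigma$ and each sign $\pm$, form the positive vector
$$\mathbf f=\sqrt{\hat h_\Omega/2P}\ \mathbf S\,(G\mathbf 1\pm\mathbf g_{\eta\varsigma}),$$
where $\mathbf S$ is restricted to the main buses. Add one *auxiliary bus* of inertia $\|\mathbf f\|_1^2/\Omega^2$. Join it to each main bus $j$ by a line of susceptance $\|\mathbf f\|_1f_j$. Auxiliary buses have any type and a common rating $s_0$. There are no other lines, and the network does not depend on $\xi$.

*Step 4: an exact closed motion.* Let the main buses follow $\boldsymbol\omega$, and let each auxiliary bus move with $v=0$. Its angle $\vartheta$ solves $\ddot\vartheta+\Omega^2\vartheta=\Omega^2\mathbf f^\top\boldsymbol\theta/\|\mathbf f\|_1$ from rest, so
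$$\|\mathbf f\|_1\vartheta=\mathbf f^\top\boldsymbol\theta-x,\qquad x:=\cos(\Omega\,\cdot)*\mathbf f^\top\boldsymbol\omega .$$
By (13) and $e^{\mathrm i\Omega}=-\varsigma$, we have $\int_0^Te^{-\mathrm i\Omega t}\mathbf f^\top\boldsymbol\omega\,dt=0$. Also $\boldsymbol\theta(T)=\boldsymbol\omega(T)=0$. Hence $\vartheta(T)=\dot\vartheta(T)=0$.

Define $\mathbf v$ on the main buses by (1) with $\mathbf p=0$. This gives a closed motion $\mathbf e(\xi)$, which does not depend on $s_0$.

The flow from main bus $j$ to the auxiliary bus is
$$\|\mathbf f\|_1f_j(\theta_j-\vartheta)=f_jx+f_j\big(\|\mathbf f\|_1\theta_j-\mathbf f^\top\boldsymbol\theta\big).$$
Summed over all auxiliary buses, the second terms are $O(1/\nu)$. This is because $\boldsymbol\theta=O(1/\nu)$ by (10), while $\sum_\Omega\hat h_\Omega$ does not depend on $\nu$. The inertial term $M_j\dot\omega_j$ is also $O(1/\nu)$. In the first terms, the parts containing $G$ cancel between the two signs $\pm$. Using (13), on the main buses
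$$\mathbf v=-\sum_{k=1}^K\sum_{\varsigma=\pm1}\mathbf g_{\xi_k\varsigma}\ h_\varsigma*(\chi_{k-1}+\varsigma\chi_k)+O(1/\nu). \tag{14}$$
If the convolutions are replaced by their limits from Lemma 5, the sum becomes $\sum_k(\mathbf a^v_{\xi_k}\chi_{k-1}+\mathbf b^v_{\xi_k}\chi_k)$. This is the second component of $\mathbf e^{\rm id}$.

Thus $\mathbf e-\mathbf e^{\rm id}\to0$ in $L^1$ on the main buses as $\nu\to\infty$ and then $Q\to\infty$. For large $\nu$, the entries of $\mathbf e$ on the main buses are bounded by a constant that depends only on the data of Lemma 4.

*Step 5: the costs.* In each slot $1\le k\le K-1$, take the reference
$$\mathbf z^0=\epsilon_{\xi_k}(m+y)\chi_k$$
on the main buses. Let it be zero in slots $0$ and $K$ and on the auxiliary buses. This reference is adapted. In the slots $1\le k\le K-1$,
$$\mathbf z^0-\mathbf e^{\rm id}=\epsilon_{\xi_k}Z_{\xi_{k+1}}\chi_k,\qquad \mathbb E_\xi[\mathbf e^{\rm id}\mid\mathcal F_t]=\epsilon_{\xi_k}\Big(y+m-\frac1N\sum_{\eta^-=\xi_k}Z_\eta\Big)\chi_k .$$
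The rating-weighted mean of $|m-\frac1N\sum Z_\eta|$ is $O(N^{-1/2})$.

Apply Lemma 3 and take the limits $s_0\to0$, $\nu\to\infty$, $Q\to\infty$, $R\to\infty$ and $N\to\infty$, in this order. The first limit removes the auxiliary buses from both bounds. The functions $c_\tau$ and $c_\tau^\#$ are even and Lipschitz on bounded sets, and $|\chi_k|$ tends to 1 by (10). Hence each of the $K-1$ inner slots contributes $A$ to $\underline J$ and $\mathrm Ec_\tau(Z)$ to $\overline J$ in the limit. The two end slots contribute at most a constant $C_0$ in magnitude, independent of $K$.

For every $K$, the other parameters can therefore be chosen so that
$$\underline J\ge(K-1)A-C_0-1,\qquad\overline J\le(K-1)\,\mathrm Ec_\tau(Z)+C_0+1 .$$
By (9), a large $K$ gives $\underline J>\rho\overline J$. Every causal controller then has expected cost above $\rho J^{\rm off}$ in some scenario. This completes the proof of Theorem 1.

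**Remark 2.** An exact preview of fixed length $T_p$ does not improve the worst case over networks. Replacing $(M_i,B_{ij})$ by $(\kappa M_i,B_{ij}/\kappa)$ stretches time by the factor $\kappa$. The preview then changes $\mathcal F_t$ on a fraction $T_p/\kappa$ of each slot, so $\underline J>\rho\overline J$ persists for large $\kappa$.

## VI. Case Study

We now evaluate Theorem 1 analytically for standard costs and then return to the nonlinear model of [1].

### A. Quadratic costs

**Theorem 2.** *Let $\ell_\tau=q_\tau\omega^2+r_\tau u^2$ with $q_\tau,r_\tau>0$, and put $k_\tau=\sqrt{d_\tau^2+q_\tau/r_\tau}-d_\tau$. For the model (1),*
$$\rho^\star=1+\Big(\max_\tau\frac{k_\tau}{q_\tau}\Big)\Big(\max_\tau r_\tau k_\tau\Big), \tag{15}$$
*and the droop law $u_i=k_i\omega_i$ attains this ratio. If there is one type, then $\rho(\mathcal N)=1+rk^2/q\le2$ for every network $\mathcal N$.*

*Proof.* For each type, use the coordinates
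$$z_+=\frac{q\omega+rku}{\sqrt{q+rk^2}},\qquad z_-=\frac{\sqrt{qr}\,(u-k\omega)}{\sqrt{q+rk^2}} .$$
Since $rk(k+2d)=q$, direct expansion gives
$$c=z_+^2+z_-^2,\qquad w=\alpha z_+^2-\beta z_-^2,\qquad\alpha=\frac1{2rk},\quad\beta=\frac k{2q}.$$
Consequently $c^\#(\lambda)=\alpha^2\lambda_+^2+\beta^2\lambda_-^2$. The right side of (15) is $1+\beta_{\max}/\alpha_{\min}$.

Suppose $\mathsf C(\rho,\mu)$ holds. The second inequality in (6) gives $\mu\beta_{\max}\le\rho$. In the new coordinates, take $Z=(1,0)$ and $\lambda=(\rho/\alpha,0)$ in (3). This gives $\mu\alpha(\rho-1)\ge\rho$ for every type. Hence $\bar\rho\ge1+\beta_{\max}/\alpha_{\min}$.

Conversely, let $\rho=1+\beta_{\max}/\alpha_{\min}$ and $\mu=\rho/\beta_{\max}$. The droop law is $z_-=0$. For such $z$, the right side of (5) is at least
$$\rho z_+'^2+\mu\alpha(z_+-z_+')^2\ \ge\ \frac{z_+^2}{1/\rho+1/(\mu\alpha)}\ \ge\ z_+^2 .$$
This proves (15).

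Now fix any network with one type. Solve $\mathbf M\ddot{\boldsymbol\theta}+(d+k)\mathbf S\dot{\boldsymbol\theta}+\mathbf L\boldsymbol\theta=0$ for $t\ge0$, with $\boldsymbol\theta(0)=0$ and kinetic energy $\mathcal E>0$. Both $\dot{\boldsymbol\theta}$ and $\mathbf L\boldsymbol\theta$ decay exponentially. Extend $\boldsymbol\theta$ to an odd function of time, and put $\mathbf v=\operatorname{sgn}(t)(d+k)\boldsymbol\omega$.

This is an unloaded motion $\mathbf e$ with $e_-=0$ for $t>0$ and $e_+=0$ for $t<0$. By energy balance, its cost is $\mathcal E/\alpha$ on $t>0$ and $\mathcal E/\beta$ on $t<0$.

Use the two equally likely scenarios $\pm\mathbf e$, revealed at $t=0$. Let $\zeta=1+\alpha/\beta$ and $\mu=\zeta/\alpha$. Take $\mathbf z^0=\pm\zeta\mathbf e$ for $t>0$, and $\mathbf z^0=0$ before. The expressions in Lemma 3 become
$$\underline J=\frac{\zeta^2\mathcal E}\alpha,\qquad\overline J=\frac{(\zeta-1)^2\mathcal E}\alpha+\frac{\mathcal E}\beta,\qquad \frac{\underline J}{\overline J}=1+\frac\beta\alpha .$$
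To meet the hypotheses of the lemma, cut off $\boldsymbol\theta-\boldsymbol\theta(\pm\infty)$ smoothly at large $|t|$ and recompute $\mathbf v$ from (1). Also switch $\mathbf z^0$ on with a short ramp, and shift the time origin. The changes to $\mathbf e$ and $\mathbf z^0$ are arbitrarily small in $L^2$. ∎

The gains need no coordination, since each depends only on the type of its own bus. For $q=r=d=1$, the ratio is $4-2\sqrt2\approx1.17$. On any linearized lossless network of this type, no forecast-based controller can lower the cost of droop control by more than 15%.

### B. Nonquadratic costs

**Corollary 1.** *Consider the model (1) with one bus type.*

*(i) Let $\ell=f(\omega)+ru^2$ satisfy Assumption 1. If $\sup_{\omega\ne0}f(\omega)/\omega^2=\infty$, then $\rho^\star=\infty$ for every damping $d\ge0$.*

*(ii) Let $d=0$ and $\ell=|\omega|^{\gamma_1}+|u|^{\gamma_2}$ with $\gamma_1,\gamma_2>1$. Then $\rho^\star<\infty$ if and only if $1/\gamma_1+1/\gamma_2=1$.*

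*Proof.* (i) For $\lambda=(\lambda_1,x-d\lambda_1)$, the first inequality in (6) reads
$$\lambda_1x-d\lambda_1^2\le\mu\big(f^*(x)+\lambda_1^2/4r\big),$$
where $f^*$ is the convex conjugate. Optimizing over $\lambda_1$ gives $f^*(x)\ge x^2/(\mu(4d+\mu/r))$. A finite $\bar\rho$ therefore forces $f$ to lie below a multiple of $\omega^2$.

(ii) Apply the second inequality in (6) along $|u|^{\gamma_2}=|\omega|^{\gamma_1}$ with $\omega u<0$. It can hold at all scales only for conjugate exponents. For conjugate exponents, take $u=\operatorname{sgn}(\omega)|\omega|^{\gamma_1-1}$. Young's inequality gives $w(z-z')\ge\frac12|\omega|^{\gamma_1}-C_1\ell(z')$ for a constant $C_1$. This is (5) with $\mu=4$ and $\rho=4C_1$. ∎

The usefulness of forecasts thus depends sharply on the objective. Replacing $\omega^2$ by $\omega^4$, to emphasize large excursions, takes their worst-case value from at most two to infinity.

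### C. Nonlinear power flows

Replace $(\mathbf L\boldsymbol\theta)_i$ in (1) by $\sum_jB_{ij}\sin\theta_{ij}$, where $\theta_{ij}=\theta_i-\theta_j$. The angles and $\mathbf p$ now include their setpoints. Let $\lambda_2$ be the smallest nonzero eigenvalue of $\mathbf M^{-1}\mathbf L$.

**Theorem 3.** *Let Assumption 1 hold and let $0<\gamma<\pi/2$.*

*(i) Let a local law satisfy (5). Compare its trajectory with any other trajectory of cost $J'$ that has the same load and initial state. Suppose both satisfy $|\theta_{ij}|\le\gamma$ on all lines, and the first satisfies $|\omega_i-\omega_j|\le\bar\omega$ on all lines. Suppose also that, for all $i$ and $(\omega,v)$,*
$$\frac{M_i}{s_i}\omega^2+\frac{s_i}{2\lambda_2M_i\cos\gamma}v^2\le C\,c_i(\omega,v).$$
*Put $\varepsilon=\bar\omega\tan\gamma$ and $\kappa=2\mu C\varepsilon$. If $\varepsilon^2\le\lambda_2\cos\gamma$ and $\kappa<1$, then*
$$J\le\frac{\rho+\kappa}{1-\kappa}\,J'.$$

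*(ii) Theorem 1(ii) also holds for this model, even if the offline controller must keep $|\theta_{ij}|\le\gamma$.*

*Proof.* (i) We use an energy function with a cross term, as in [14]. Let a tilde denote the second trajectory minus the first, and put $\Phi=\tilde{\boldsymbol\theta}^\top\mathbf L\tilde{\boldsymbol\theta}$. Let $\boldsymbol\delta$ be $\tilde{\boldsymbol\theta}$ minus its $\mathbf M$-weighted mean, so that $\boldsymbol\delta^\top\mathbf M\boldsymbol\delta\le\Phi/\lambda_2$. Define
$$W=\tfrac12\tilde{\boldsymbol\omega}^\top\mathbf M\tilde{\boldsymbol\omega}+\sum_{\{i,j\}}B_{ij}\big(\cos\theta_{ij}-\cos\theta'_{ij}-\tilde\theta_{ij}\sin\theta_{ij}\big),\qquad X=\tilde{\boldsymbol\omega}^\top\mathbf M\boldsymbol\delta .$$
The sum in $W$ is at least $\frac12\Phi\cos\gamma$. Hence $\varepsilon^2\le\lambda_2\cos\gamma$ implies $W+\varepsilon X\ge0$. Differentiation gives
$$\begin{aligned}\dot W&=-\sum_is_iw(\tilde z_i)+\sum_{\{i,j\}}B_{ij}(\omega_i-\omega_j)\big(\sin\theta'_{ij}-\sin\theta_{ij}-\tilde\theta_{ij}\cos\theta_{ij}\big)\\&\le-\sum_is_iw(\tilde z_i)+\tfrac12\bar\omega\,\Phi\sin\gamma,\\[4pt] \dot X&\le\tilde{\boldsymbol\omega}^\top\mathbf M\tilde{\boldsymbol\omega}-\boldsymbol\delta^\top\mathbf S\tilde{\mathbf v}-\Phi\cos\gamma\\&\le\sum_i\Big(M_i\tilde\omega_i^2+\frac{s_i^2\tilde v_i^2}{2\lambda_2M_i\cos\gamma}\Big)-\tfrac12\Phi\cos\gamma .\end{aligned}$$
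The terms in $\Phi$ cancel in $\dot W+\varepsilon\dot X$. Integrating from $W=X=0$ gives
$$\int_0^T\sum_is_iw(\tilde z_i)\,dt\le2\varepsilon C(J+J').$$
By (5), $J\le\rho J'+\kappa(J+J')$.

(ii) Take the instance of Section V, for which $\underline J>\rho\overline J$. Replace $(M_i,B_{ij},\mathbf p(t))$ by $(\varepsilon M_i,B_{ij}/\varepsilon,\mathbf p(t/\varepsilon))$ for small $\varepsilon>0$. Divide time, angles and costs by $\varepsilon$. The line flows become $B_{ij}\sin(\varepsilon\theta_{ij})/\varepsilon$, which differ from the linear flows by at most $\varepsilon^2B_{ij}|\theta_{ij}|^3/6$.

The offline trajectories can absorb this difference into their controls. Their mean cost tends to $\overline J$, and their physical angles are $O(\varepsilon)$.

Consider a deterministic causal controller with $\mathbb E_\xi J\le\underline J$. By superlinearity, its rescaled angles are bounded in every scenario, uniformly in the controller and in $\varepsilon$. So (7) holds up to $O(\varepsilon^2)$. It follows that every causal controller has $\mathbb E_\xi J\ge\underline J-O(\varepsilon^2)$. The strict gap survives for small $\varepsilon$. ∎

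## VII. Conclusion

This paper determines the worst-case value of perfect predictions for frequency control on linearized lossless networks with even, convex, superlinear running costs. When this value is finite, static monotone local feedback attains it, and memory, communication and model knowledge do not improve the worst case. Predictions can at most halve a quadratic cost on networks of one bus type. Their worst-case value is unbounded when the control cost is quadratic and the frequency penalty is superquadratic. The results do not cover line losses, hard actuator limits or the nadir itself as an objective. These cases, and the value of imperfect forecasts on a fixed network, are left for future work.
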